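# Search with Errors and the Limits of the Soft Bifix Approach

Claude

*Autonomous unpublished manuscript*

*Abstract* — **The duration of a search for one sequence of length $N$ obeys a linear recursion of order at most $N$, with coefficients given by bifix indicators. This paper determines how long the recursion must be when $e$ errors are tolerated, $1\le e<N$. For the constant sequence in memoryless data, and for all but finitely many values of the symbol probability, the least order is found exactly for every $N$ and $e$. It equals $\binom{N}{e+1}$ when $\gcd(N,e)\le 3$, but only $3^{e+O(\log e)}$ when $N=2e$. Hence no "soft" cross-bifix spectrum of polynomial size can make the bifix recursion exact in general. The value $\binom{N}{e+1}$ is also proved for equiprobable $L$-ary data, for each $L\ge3$ and explicit infinite families of $N$ and $e$. Weaker bounds are obtained for equiprobable binary data.**

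## I. Introduction

A frame synchronizer slides a window along the received data and stops when the window resembles a known sequence of length $N$. Since the channel is noisy, up to $e$ disagreements are usually accepted.

For $e=0$, the expected duration of the search was expressed through bifixes by Nielsen [1], and generating functions for sets of sequences were given by Guibas and Odlyzko [2]. Bajic, Stefanovic and Vukobratovic [3] derived the distribution in non-equiprobable data as a recursion with memory $N$, or as $M$ coupled recursions for $M$ sequences. Errors can be handled by listing all accepted words, but then $M$ is very large. The closing section of [3] suggests absorbing errors into real-valued, "soft" indicators. This raises the question of how small such a description can be if it is to remain exact.

We answer it for the constant sequence. This search is also known as the discrete scan statistic, and has been treated by sums of determinants [4] and by Markov chains [5, 6]. The same streams occur in constrained coding [7]. The closest earlier result is the minimal automaton of Chang, Chen and Hwang [5], which gives a recursion of order at most $\binom{N}{e+1}$. Minimality of an automaton gives no lower bound for the recursion, because poles of the generating function may coincide or cancel. We know of no earlier determination of the least order.

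We find that order for every $N$ and $e$, outside a finite set of symbol probabilities. The bound from [5] turns out to be optimal when $\gcd(N,e)\le3$, and exponentially too large when $N=2e$. The tool is the Bethe ansatz, adapted from work on the exclusion process on a ring [8, 9]. The coincidences among poles are analogous to the spectral degeneracies found for that process by Golinelli and Mallick [10].

Section II defines the order and encodes the streams. Section III decomposes the distribution into geometric terms, and Section IV counts the distinct ones. Section V treats prescribed symbol probabilities, including equiprobable data.

## II. Recursion Order and Constrained Lists

The **stream** consists of independent, identically distributed $L$-ary symbols, and the **sequence** consists of $N$ copies of one symbol. Write 0 for that symbol and 1 for any other. Put
$$p=\Pr\{\text{symbol is }1\}\in(0,1),\qquad q=1-p,\qquad u=p/q .$$
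A memoryless channel changes only the value of $p$.

Test number $k$ succeeds if symbols $k,\dots,k+N-1$ include at most $e$ ones. Unless stated otherwise, $1\le e<N$, and $m=e+1$. Let $\Pr\{k\}$ be the probability that the first success occurs at test $k$, and let $S(k)=\sum_{i>k}\Pr\{i\}$.

The **order** $R$ of the search is the least integer for which there are constants $c_i$ with
$$\Pr\{k\}=\sum_{i=1}^{R}c_i\Pr\{k-i\}\quad\text{for all large }k. \tag{1}$$
The constants may depend on $N$, $e$ and $p$ in any way. For example, for $N=4$ and $e=1$ the shortest recursion is
$$\Pr\{k\}=p\Pr\{k-1\}+pq\Pr\{k-2\}+p^2q^2\Pr\{k-4\}-p^3q^3\Pr\{k-6\}.$$

We use some standard facts. The order of a numerical sequence is the degree of the reduced denominator of its generating function, so it is unchanged by a field extension. A sum of geometric terms with distinct nonzero ratios and nonzero coefficients has order equal to the number of terms. Summing or differencing a recursion shows that $\Pr\{k\}$ and $S(k)$ have the same order.

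Suppose that $\Pr\{k\}$ is the sum of $M$ quantities obeying coupled recursions with memory $N$, as in Eq. (17) of [3], with arbitrary numbers in place of the indicators and tails. The Cayley–Hamilton theorem gives
$$MN\ge R. \tag{2}$$
Likewise, a homogeneous Markov chain that reproduces the search duration, up to a fixed shift, needs at least $R$ transient states.

For comparison, consider an arbitrary sequence in binary data. As in [11], keep as the state the longest suffix of the data, of length $n<N$, that differs from the $n$-symbol prefix of the sequence in at most $e$ places. This state and the next symbol determine the next state and the test outcome. Hence every binary sequence satisfies
$$R\le\sum_{n<N}\sum_{i\le e}\binom ni=\sum_{i=1}^{e+1}\binom Ni\le\frac{N-e}{N-2e-1}\binom N{e+1}, \tag{3}$$
where the last step assumes $N>2e+1$.

Return to the constant sequence. A stream of length at least $N$ contains a successful test if and only if it has a segment with $N-e$ zeros and at most $e$ ones. Attach $m$ ones to each end of the stream, which does not affect the existence of such a segment. Let $t_i$ be the number of zeros before the $i$-th one. If there are now $r+m$ ones, all tests fail exactly when
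$$0=t_1=\dots=t_m\le t_{m+1}\le\dots\le t_{r+m},\qquad t_{i+m}-t_i\le N-m\quad(1\le i\le r). \tag{4}$$

For any $r\ge0$, call an integer list satisfying (4) **constrained**. Let $G(r,t)$ count the constrained lists with $t_{r+1}=\dots=t_{r+m}=t$. This number vanishes if $t<0$, or if $r<m$ and $t\ne0$. Therefore, for $k\ge1$,
$$S(k)=p^{-m}q^{n}g_n(u),\qquad n=k+N+e,\qquad g_n(u)=\sum_{r\ge0}G(r,n-r)\,u^r. \tag{5}$$
Thus $R$ is the order of the sequence $g_n(u)$.

The last $m$ entries of a constrained list differ by at most $N-m$. Their $e$ successive differences therefore form a state from a finite set. Give weight $ab^j$ to appending an entry that exceeds its predecessor by $j$, and let $\mathbf H$ be the resulting transition matrix. With 0 denoting the all-zero state,
$$\sum_{r,t}G(r,t)\,a^rb^t=\big[(\mathbf I-\mathbf H)^{-1}\big]_{00}=\frac{U(a,b)}{V(a,b)}, \tag{6}$$
where $U,V$ are coprime polynomials and $V(0,0)\ne0$.

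## III. Decomposition into Geometric Terms

Put $\omega=\exp(2\pi\mathrm i/N)$ and $\mathcal O=\mathbb Z[\omega,1/N]$. Define the convergent series $\theta(\tau)=\tau+\cdots$ by
$$\theta=\tau(1-\theta)^{e/N}. \tag{7}$$
Its coefficients lie in $\mathbb Z[1/N]$, since those of the binomial series do. For $j\in\mathbb Z_N$ let $\theta_j=\theta(\omega^j\tau)$. For small $\tau\neq0$, the numbers $\xi_j=1/\theta_j$ are the $N$ distinct roots of
$$P(\xi):=\xi^{N-e}(1-\xi)^e=\sigma,\qquad \sigma=(-1)^e\tau^{-N}. \tag{8}$$

Attach to the entry $t_i$ of a constrained list the function $v_i=\xi^{t_i}(1-\xi)^i$, regarded as the vector of its values at these roots. By (4), the next entry $t_{r+m+1}$ ranges from $t_{r+m}$ to $t_{r+1}+N-m$. A geometric summation and (8) give
$$\sum_{t_{r+m+1}}v_{r+m+1}=v_{r+m}-\sigma v_{r+1}.$$
Take the exterior product with $v_{r+2}\wedge\dots\wedge v_{r+m}$. The term $v_{r+m}$ disappears because $m\ge2$, leaving $(-1)^m\sigma\,v_{r+1}\wedge\dots\wedge v_{r+m}$. By induction, the sum over all constrained lists of length $r+m$ is
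$$\sum v_{r+1}\wedge\dots\wedge v_{r+m}=\big((-1)^m\sigma\big)^r\,(1-\xi)\wedge\dots\wedge(1-\xi)^m. \tag{9}$$

To select the lists counted by $G(r,t)$, define
$$\langle f\rangle=\sum_{j\in\mathbb Z_N}\frac{\sigma f(\xi_j)}{P'(\xi_j)}.$$
Fix an integer $t$, and apply to (9) the alternating form that sends $(f_1,\dots,f_m)$ to $\det[\langle f_i\,\xi^{-t-1}(1-\xi)^{-r-j}\rangle]_{i,j=1}^m$. With $y_i=t_{r+i}-t$, the result is
$$\sum\det\big[\langle\xi^{y_i-1}(1-\xi)^{i-j}\rangle\big]=\big((-1)^m\sigma\big)^r\det\big[\langle\xi^{-t-1}(1-\xi)^{i-j-r}\rangle\big]. \tag{10}$$

For rational $f$, the bracket $\langle f\rangle$ is single-valued and analytic for large $|\sigma|$. Substituting $\sigma=P(\xi)$ shows that its Laurent coefficient at $\sigma^s$ is $\frac1{2\pi\mathrm i}\oint fP^{-s}\,d\xi$, taken over a large circle. For entry $(i,j)$ on the left of (10), the integrand is
$$\xi^{\,y_i-s(N-e)-1}(1-\xi)^{\,i-j-se}.$$
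The integral vanishes if this function is a polynomial, or is $O(\xi^{-2})$ at infinity. Since $|i-j|\le e$, a nonzero coefficient requires:

- $y_i\ge N-e$, if $s\ge1$;
- $y_i\le-(N-e)$, if $s\le-1$;
- $y_1\ge0$, if $s=0$ and $i=1$;
- $y_m\le0$, if $s=0$ and $i=m$.

We have $y_1\le\dots\le y_m\le y_1+N-m$. By the first two conditions, one matrix cannot contain both positive and negative powers of $\sigma$. The constant term of its determinant is therefore the determinant of its constant terms. By the last two conditions, this is zero unless every $y_i=0$. In that case the constant terms are 1 for $i\ge j$ and 0 for $i<j$, so their determinant is 1. Consequently, the constant term of (10) is $G(r,t)$.

The right side of (10) is expanded by the Cauchy–Binet and Vandermonde formulae:
$$\det\Big[\sum_l w_lz_l^{\,i-j}\Big]_{i,j=1}^m=\sum_J\ \prod_{l\in J}w_l\prod_{\substack{l,l'\in J\\ l\ne l'}}\Big(1-\frac{z_{l'}}{z_l}\Big),\qquad z_l=1-\xi_l .$$
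Here and below, $J$ runs over the $m$-element subsets of $\mathbb Z_N$. Write $\Sigma J\in\mathbb Z_N$ for the sum of the elements of $J$, and put
$$F_J=\prod_{j\in J}(1-\theta_j),\qquad X_J=\tau F_J^{1/N},\qquad \Theta_J=\prod_{j\in J}\theta_j=\omega^{\Sigma J}\,\tau X_J^{\,e},$$
$$W_J=\prod_{j\in J}\frac{1-\theta_j}{N-(N-e)\theta_j}\ \prod_{\substack{i,j\in J\\ i\ne j}}\Big(1-\frac{\theta_i(1-\theta_j)}{\theta_j(1-\theta_i)}\Big).$$
These are convergent series in $\mathcal O[[\tau]]$, with $X_J=\tau+\cdots$. The factors of the first product in $W_J$ are the values $\sigma/(\xi_jP'(\xi_j))$. Using $\xi_j^{-t}(1-\xi_j)^{-r}=\theta_j^{r+t}(\theta_j-1)^{-r}$, we obtain
$$G(r,t)=\frac1{2\pi\mathrm i}\oint\sum_JW_J\,\Theta_J^{\,r+t}\big((-1)^eX_J^{-N}\big)^r\,\frac{d\tau}{\tau}. \tag{11}$$
The contour bounds a small disc about 0 on which all these series converge and every $X_J$ is injective. Let $\tau_J(x)=x+\cdots\in\mathcal O[[x]]$ be the inverse series of $X_J$.

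Set $u=(-1)^ex^N$, with $x\neq0$ small. Inserting (11) into the definition of $g_n$ and summing over $r$ gives, for $n\ge0$,
$$g_n(u)=\frac1{2\pi\mathrm i}\oint\sum_JW_J\,\Theta_J^{\,n}\,\frac{X_J^N}{X_J^N-x^N}\,\frac{d\tau}\tau .$$
The term for $J$ is regular at 0. Its poles are the points $\tau_J(\omega^ix)$, $i\in\mathbb Z_N$, with residues $W_J\Theta_J^nX_J/(N\tau X_J')$.

Translating $J$ by $i$ replaces $\tau$ by $\omega^i\tau$ in $W_J$ and $\Theta_J$, while $X_{J+i}(\tau)=\omega^{-i}X_J(\omega^i\tau)$. The residue for $J$ at $\tau_J(\omega^ix)$ thus equals the residue for $J+i$ at $\tau_{J+i}(x)$. Collecting these groups of $N$ equal residues yields
$$g_n\big((-1)^ex^N\big)=\sum_JC_J(x)\,\lambda_J(x)^n, \tag{12}$$
where
$$\lambda_J(x)=\omega^{\Sigma J}x^e\,\tau_J(x),\qquad C_J(x)=W_J(\tau_J(x))\,\frac{x\,\tau_J'(x)}{\tau_J(x)}. \tag{13}$$

Equation (12) holds near $x=0$, in a neighbourhood independent of $n$. It is therefore also an identity in $\mathcal O[[x]]$. Finally,
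$$C_J(0)=N^{-m}\prod_{\substack{i,j\in J\\ i\ne j}}(1-\omega^{i-j})=N^{-m}\prod_{\{i,j\}\subset J}|\omega^i-\omega^j|^2>0. \tag{14}$$
This number is a unit of $\mathcal O$, since $\prod_{i=1}^{N-1}(1-\omega^i)=N$.

## IV. The Shortest Recursion

By (14), terms of (12) with the same series $\lambda_J$ cannot cancel for small $x$. It remains to decide which of these series coincide.

By (13), $\lambda_J=\lambda_{J'}$ if and only if $\Sigma J=\Sigma J'$ and $\tau_J=\tau_{J'}$. The second condition is equivalent to $F_J=F_{J'}$. Lagrange inversion applied to (7) gives
$$-\log(1-\theta(\tau))=\sum_{n\ge1}\gamma_n\tau^n,\qquad\gamma_n=\frac1{n!}\prod_{i=1}^{n-1}\Big(i-\frac{ne}N\Big).$$
Since $0<ne/N<n$, the coefficient $\gamma_n$ vanishes exactly when $N$ divides $ne$.

Let $\varepsilon=\mathbf 1_J-\mathbf 1_{J'}$ and $\hat\varepsilon(n)=\sum_j\varepsilon(j)\omega^{jn}$. Then
$$\log F_{J'}-\log F_J=\sum_{n\ge1}\gamma_n\,\hat\varepsilon(n)\,\tau^n.$$
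This vanishes if and only if $(\omega^{ne}-1)\hat\varepsilon(n)=0$ for all $n$, that is, if and only if $\varepsilon$ has period $e$. Hence $\lambda_J=\lambda_{J'}$ exactly when $J$ and $J'$ have the same **signature**
$$\Big(\Sigma J,\ \ j\mapsto\mathbf 1_J(j+e)-\mathbf 1_J(j)\Big). \tag{15}$$
Let $D(N,e)$ be the number of distinct signatures of $(e+1)$-element subsets of $\mathbb Z_N$.

Distinct convergent series take distinct values at all sufficiently small $x\ne0$. So (12) and (14) give $R=D(N,e)$ for all sufficiently small $u>0$.

For general $u$, Eq. (6) shows that $g_n(u)$ has generating function $U(uz,z)/V(uz,z)$. Thus $R$ is at most the total degree of $V$. The coprime polynomials $U,V$ have finitely many common zeros, none at the origin, so only finitely many lines $a=ub$ contain one. Also, the highest homogeneous part of $V$ vanishes at $(u,1)$ for only finitely many $u$. For every other $u$ we have $R=\deg V$. Comparison with small $u$ gives $\deg V=D(N,e)$.

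To evaluate $D(N,e)$, put $d=\gcd(N,e)$. A function on $\mathbb Z_N$ has period $e$ exactly when it is constant on each residue class modulo $d$. If $J\ne J'$ have the same signature, $\varepsilon$ equals $+1$ on some $s\ge1$ classes, $-1$ on $s$ others, and 0 elsewhere.

The case $s=1$ is impossible, since the sums of two distinct classes $\alpha,\beta$ differ by $(N/d)(\alpha-\beta)\not\equiv0\pmod N$. Any coincidence therefore requires
$$d\ge4\qquad\text{and}\qquad e+1\ge 2N/d\ge2N/e.$$

A subset that meets every class shares its signature with no other subset. Count those with $e/d+1$ elements in one class and $e/d$ in each of the rest:
$$D(N,e)\ge\frac{N-e}{e/d+1}\binom{N/d}{e/d}^{d}\ge\frac{N-e}{e+1}\Big(\frac Ne\Big)^{e}.$$

If $N=2e$, the function in (15) is determined by a vector in $\{0,\pm1\}^e$, so $D\le 2e\cdot3^e$. Every vector with an odd number $2s-1$ of zeros occurs: put $s$ of the corresponding pairs $\{j,j+e\}$ wholly inside $J$, and the other $s-1$ wholly outside. There are $(3^e-1)/2$ such vectors. This completes the proof of the main result.

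**Theorem 1.** *Let $1\le e<N$. The search for the constant sequence of length $N$ with $e$ tolerated errors has order $R\le D(N,e)$ for every $p\in(0,1)$. Equality holds for all but finitely many $p$. Moreover:*

1. *$D(N,e)=\binom N{e+1}$ if $\gcd(N,e)\le3$, or if $2N>e(e+1)$;*
2. *$D(N,e)\ge\frac{N-e}{e+1}(N/e)^e$ in all cases;*
3. *$(3^e-1)/2\le D(2e,e)\le2e\cdot3^e$.*

For $e=o(N)$, the value in part 1 matches the upper bound (3) within a factor $1+o(1)$. In that range, and outside the exceptional values of $p$, the constant sequence is asymptotically the worst binary sequence.

## V. Prescribed Symbol Probabilities

Theorem 1 does not identify the exceptional values of $p$. Many rational values can be shown not to be exceptional by evaluating (12) in a field where $u$ is small.

Let $p$ be rational. Let $\ell$ be a prime that divides its reduced numerator exactly $v\ge1$ times, and suppose $\ell\nmid N$. Work in a finite extension of the $\ell$-adic field $\mathbb Q_\ell$ containing $\omega$ and a root $x$ of $x^N=(-1)^eu$. Then $|x|=|\ell|^{v/N}<1$, so every series in $\mathcal O[[x]]$ converges and (12) remains valid.

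Each $\lambda_J(x)$ is nonzero. Each $C_J(x)$ is a unit, because $C_J(0)$ is. To prove $R=\binom Nm$, it suffices to show that the numbers $\lambda_J(x)$ are distinct.

Suppose $\lambda_J(x)=\lambda_{J'}(x)$. Divide by $x^m$ and pass to the residue field, where the $N$-th roots of unity remain distinct. This gives $\Sigma J=\Sigma J'$. Hence $\tau_J(x)$ and $\tau_{J'}(x)$ have a common value $\tau$, with $|\tau|=|x|$. From $x^N=\tau^NF_J(\tau)$ we get
$$F_J(\tau)=F_{J'}(\tau). \tag{16}$$

Let $\delta_i$ be the $i$-th elementary symmetric function of $\{\omega^j:j\in J\}$, minus the same quantity for $J'$. We already know that $\delta_m=0$. Since $\mathbb Q_\ell(\omega)$ is unramified, each $\delta_i$ is either a unit or a multiple of $\ell$. Below, $O(\tau^i)$ denotes a number of absolute value at most $|\tau|^i$.

First, let $N$ be prime and let $\ell$ be a primitive root modulo $N$. Equation (16) reads $\tau\delta_1=O(\tau^2)$, so $\delta_1=\sum_j\varepsilon(j)\omega^j$ vanishes modulo $\ell$. The minimal polynomial of $\omega$ over $\mathbb F_\ell$ is $1+y+\dots+y^{N-1}$, so $\varepsilon$ is constant modulo $\ell$. Its values sum to zero and $\ell\nmid N$, so this constant is zero. Thus $J=J'$.

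Second, let $e$ be a power of $\ell$ and let $N>ve$, so that $|\ell|<|\tau|^e$. The coefficients $\binom ei$ with $0<i<e$ are multiples of $\ell$. Hence $(1-\theta_j)^e=1+O(\tau^e)$, and (7) gives $\theta_j=\omega^j\tau+O(\tau^m)$. Equation (16) becomes
$$\sum_{i=1}^e(-\tau)^i\delta_i=O(\tau^m).$$
Terms with $\ell\mid\delta_i$ are themselves $O(\tau^m)$. If some $\delta_i$ were a unit, the first such term would exceed all the others in absolute value, which is impossible. So every $\delta_i$ vanishes modulo $\ell$. The polynomials $\prod_{j\in J}(y-\omega^j)$ and $\prod_{j\in J'}(y-\omega^j)$ then agree over the residue field, and again $J=J'$.

**Theorem 2.** *Let $1\le e<N$ and let $p\in(0,1)$ be rational. Let a prime $\ell\nmid N$ divide the reduced numerator of $p$ exactly $v\ge1$ times. The search for the constant sequence has order exactly $\binom N{e+1}$ if either*

1. *$N$ is prime and $\ell$ is a primitive root modulo $N$; or*
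2. *$e$ is a power of $\ell$ and $N>ve$.*

Equiprobable $L$-ary data have $p=(L-1)/L$. For any $L\ge3$, take a prime $\ell\mid L-1$, $e=\ell^h$ with $h\ge1$, and $N=(v+1)e+1$. Then $R\ge\binom{2e+1}{e+1}\ge2^e$, which is exponential in $N$. For quaternary data, $N=32$ and $e=3$ give $R=35\,960$, while $N=64$ and $e=9$ give $R=\binom{64}{10}>10^{11}$.

Theorem 2 does not cover $p=1/2$. Two direct arguments give weaker bounds there.

The first concerns $e=1$ and any $p$. In (6) we then have $H_{ij}=ab^j$ for $i+j\le N-2$, and $H_{ij}=0$ otherwise, where $0\le i,j\le N-2$. Row $i$ of $\mathbf I-\mathbf H$ attains its highest degree, $N-1-i$, only in column $N-2-i$. After the substitution $a=uz$, $b=z$, the determinant therefore has degree $\binom N2$ in $z$.

At a root of this determinant we have $ab\ne0$. A kernel vector $\phi$, extended by $\phi_{N-1}=0$, satisfies
$$\phi_i-\phi_{i+1}=ab^{N-2-i}\phi_{N-2-i},\qquad0\le i\le N-2.$$
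If $\phi_0=0$, these equations, taken in the order $i=N-2,\,0,\,N-3,\,1,\dots$, force $\phi=0$. So the kernel is spanned by one vector with $\phi_0\ne0$. The left kernel is spanned by $\psi$ with $\psi_i=b^i\phi_i$. The adjugate is a nonzero multiple of $\phi\psi^{T}$, so its $(0,0)$ entry is nonzero. No root cancels, and $R=\binom N2$.

The second argument concerns a distributed sequence, with no errors and $p=1/2$. Take $w\ge2$ zeros at spacing $c$, with all other positions unspecified, so that $N=(w-1)c+1$. The first $ck$ tests split into $c$ independent searches for $w$ consecutive zeros, with $k$ tests each. If $S_0$ is the tail of one such search, then $S(ck)=S_0(k)^c$.

The sequence $2^kS_0(k)$ obeys the recursion with characteristic polynomial $y^w-y^{w-1}-\dots-1$. This polynomial has one root $\alpha_1>1$, and its other roots $\alpha_2,\dots,\alpha_w$ lie inside the unit circle [12]. It is irreducible over $\mathbb Q$, since a monic integer factor omitting $\alpha_1$ would have a constant term of modulus strictly between 0 and 1. Hence $2^kS_0(k)=\sum_i\beta_i\alpha_i^k$, with every $\beta_i\ne0$.

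Products of $c$ of these roots, with repetitions allowed, are distinct. This is a special case of Mignotte's theorem [13], and has a short proof. Suppose $\prod\alpha_i^{n_i}=1$, where the integers $n_i$ sum to zero and are not all zero. After a Galois conjugation, $n_1$ is the largest. Since $\sum\log|\alpha_i|=0$, we obtain the contradiction
$$0=\sum_{i\ge2}(n_i-n_1)\log|\alpha_i|>0.$$
Thus $S(ck)$ has order $\binom{c+w-1}{c}$. Taking every $c$-th term of a sequence cannot increase its order, which completes the proof of the following.

**Theorem 3.** *For every $p\in(0,1)$, the search for the constant sequence of length $N\ge2$ with one tolerated error has order exactly $N(N-1)/2$. In equiprobable binary data, for every $c\ge1$, there is a single distributed sequence of length $N=c^2+1$ whose error-free search has order at least $\binom{2c}{c}$.*

## VI. Concluding Remarks

By (2) and Theorem 3, a scalar soft bifix spectrum cannot make the recursion of [3] exact for the constant sequence with one tolerated error, for any $N\ge4$ and any $p\in(0,1)$. Under the conditions of Theorem 2, or of part 1 of Theorem 1 with non-exceptional $p$, a matrix spectrum needs
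$$M\ge\frac1N\binom N{e+1},$$
however its entries are chosen. Under the same conditions, the automaton of [5] has the fewest transient states among all homogeneous Markov chains that give the right search duration.

These are worst-case statements about exact linear recursions. They do not exclude short recursions for particular framing sequences, accurate soft approximations, or fast algorithms of another kind.

For equiprobable binary data and general $e\ge2$, only the upper bound $R\le D(N,e)$ has been proved here. Whether $p=1/2$ is ever an exceptional value in Theorem 1 is left open.
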